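# Holding Collusion to a Factor of Two in $k$-Prize Weighted Voting Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a $k$-prize weighted voting game, weighted players form coalitions, and prizes are awarded to the coalitions in order of weight. Such games may have no stable outcome. We ask how unstable they can be, and whether the answer changes when deviators collude by splitting into several coalitions and pooling their prizes. As in the original model, deviators count only what they can guarantee against every response of the other players. We prove that every game has an outcome from which no group can guarantee more than twice its payoff, even by colluding. For every $k$, the factor two is optimal, already against single coalitions. The outcome claims more than half of the prize money, and it is computable in polynomial time when ties can be broken in polynomial time. If the other players do not respond at all, it holds single coalitions to a factor of two and colluding groups to a factor of three.

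## 1 Introduction

Weighted voting games describe competition for a single reward. Lee et al. [14] extended them to ranked rewards, such as the roles of government and official opposition. In their *$k$-prize weighted voting games* ($k$-WVGs), the players partition themselves into coalitions, and the $k$ heaviest coalitions receive the $k$ prizes in order. They defined four increasingly permissive kinds of deviation. In the most restrictive, the deviators form one coalition. In the most permissive, they *collude*: they enter the contest as several coalitions and pool their winnings. In each case the deviators expect the worst from the remaining players.

Lee et al. showed that the four concepts are distinct, and that all four cores can be empty with just three players. However, an empty core does not tell us whether deviators stand to gain a little or a lot. This suggests a question which, to our knowledge, has not been asked: *how small can we keep the gain from deviating, and how much of the unavoidable gain is due to collusion?*

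There is reason to expect collusion to matter. A group that splits can threaten several prizes at once, and the remaining players must meet all these threats with a single partition. Indeed, we exhibit outcomes from which a single coalition gains almost nothing, while a colluding group multiplies its payoff by $k-2$.

Our main result is that a well-chosen outcome removes this advantage in the worst case. For all positive weights, all prizes and all tie-breaking orders, some outcome prevents every colluding group from guaranteeing more than twice its payoff. No smaller constant is possible even against single coalitions, so the optimal factor is exactly two for each of the four concepts.

The outcomes that achieve this are simple. Each prize is shared in proportion to weight, and no individual would prefer a proportional share of another prize. The main step is to turn this condition on individuals into a response to an arbitrary group. The response sends the players whom the deviators displace to the coalitions that the deviators have left.

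Section 2 recalls the model. Section 3 defines approximate stability and measures the power of collusion at a fixed outcome. Section 4 proves the main result and treats passive residual players. Sections 5 and 6 address efficiency and computation. We discuss related work in Section 7 and open questions in Section 8.

## 2 Preliminaries

We use the model of [14]. For a vector $\vec z$ indexed by players and a set $S$ of players, let $z(S)=\sum_{i\in S}z_i$.

**Definition 2.1 ($k$-WVG).** A *game* $G=(N,\vec w,\vec p,\succ)$ consists of:

- a set $N$ of $n$ players with positive rational weights $w_i$;
- rational prizes $p_1\ge\dots\ge p_k>0$, where $k\le n$;
- a strict total order $\succ$ on $2^N$ such that $w(A)>w(B)$ implies $A\succ B$.

We set $p_j=0$ for $j>k$ and write $P=\sum_j p_j$. When $A\succ B$, we say that $A$ *beats* $B$; this implies $w(A)\ge w(B)$. Since weights are positive, a set beats each of its proper subsets.

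The *rank* of a coalition $C$ in a partition $\pi$ of $N$ is one plus the number of coalitions in $\pi$ that beat it. A coalition of rank $j$ has value $v(C,\pi)=p_j$.

**Definition 2.2 (Outcome).** An *outcome* is a pair $(\pi,\vec x)$, where $\pi$ is a partition of $N$ and $\vec x$ is a non-negative payoff vector with $x(C)=v(C,\pi)$ for each $C\in\pi$.

Thus an outcome involves no transfers between coalitions. We always write $\pi=[C_1\mid\dots\mid C_m]$ in order of rank. We put $C_j=\emptyset$ for $j>m$, and $W_j=w(C_j)$ for all $j\geq 1$.

**Definition 2.3 (Deviating partition and response).** A *deviating partition* is a partition $\pi_D$ of a non-empty set $D\subseteq N$. A *response* is a partition $\sigma$ of the *residual players* $N\setminus D$; it is empty if $D=N$. The deviators' total winnings are
$$v(\pi_D,\sigma)=\sum_{B\in\pi_D}v(B,\pi_D\cup\sigma).$$

**Example 2.4 (Collusion and a response).** Let $\vec w=(3,3,3,2,2)$ and $\vec p=(9,5,5)$. Consider the outcome with $\pi=[1\,2\,3\mid4\mid5]$ and $\vec x=(3,3,3,5,5)$. Suppose that players 1, 2 and 3 split into singletons. If players 4 and 5 stay apart, the deviators win all three prizes and raise their total from 9 to 19. If players 4 and 5 unite, they take the first prize, and the deviators win only 10.

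## 3 Approximate Deviation and Stability Concepts

We relax each concept of [14] by requiring the deviators to gain a factor of $\lambda\ge1$. The original concepts are the case $\lambda=1$.

**Definition 3.1 ($\lambda$-deviations).** Given an outcome $(\pi,\vec x)$, a deviating partition $\pi_D$ is:

- a *$\lambda$-MCD* (multi-coalition deviation) if $v(B,\pi_D\cup\sigma)>\lambda x(B)$ for every response $\sigma$ and every $B\in\pi_D$;
- a *$\lambda$-SCD* (single-coalition deviation) if it is a $\lambda$-MCD and $\pi_D=\{D\}$;
- a *$\lambda$-wMCD* (weak MCD) if, for every response $\sigma$, we have $v(B,\pi_D\cup\sigma)\ge\lambda x(B)$ for all $B\in\pi_D$, with at least one strict inequality;
- a *$\lambda$-MCDT* (MCD with transfers) if $v(\pi_D,\sigma)>\lambda x(D)$ for every response $\sigma$.

For $\theta\in\{\mathrm{SCD},\mathrm{MCD},\mathrm{wMCD},\mathrm{MCDT}\}$, the outcome is *$\lambda$-$\theta$-stable* if it admits no $\lambda$-$\theta$.

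**Remark 3.2 (Hierarchy).** Every $\lambda$-SCD is a $\lambda$-MCD, every $\lambda$-MCD is a $\lambda$-wMCD, and every $\lambda$-wMCD is a $\lambda$-MCDT. It therefore suffices to prove existence results for MCDT and impossibility results for SCD.

At a fixed outcome, the two ends of this hierarchy can differ by a factor of order $k$, and by no more.

**Proposition 3.3.**

1. *Every $\lambda$-SCD-stable outcome is $k\lambda$-MCDT-stable.*
2. *For every $k\ge4$ and $\varepsilon>0$, some $k$-WVG has an outcome that is $(1+\varepsilon)$-wMCD-stable but is not $\lambda$-MCDT-stable for any $\lambda<k-2$.*

*Proof.* (1) Given $\pi_D$, choose a response $\sigma$ that holds the single coalition $D$ to at most $\lambda x(D)$. A coalition of $\sigma$ that beats $D$ also beats every $B\in\pi_D$. Hence each $B$ wins at most $\lambda x(D)$ against $\sigma$, and at most $k$ of them win anything.

(2) Let $c=k-2$. The players are a giant of weight $3c$, a challenger of weight $c-\frac12$, $c$ guards of weight 1, and $c-1$ small players of weight $\frac1{2c}$. The prizes are $p_1=M$, $p_2=c$ and $p_3=\dots=p_{c+2}=1$. Here $M$ is an integer large enough that $(1+\varepsilon)(M-c^2-1)>M$.

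Form the grand coalition. Pay $c$ to each guard, 1 to the challenger, 0 to the small players, and $M-c^2-1$ to the giant.

Suppose that $\pi_D$ is a $(1+\varepsilon)$-wMCD. By the choice of $M$, the giant is not in $D$. The giant's coalition always ranks first, so no deviating coalition wins more than $c$, and no guard is in $D$. The guards can then form a coalition of their own, which outweighs the challenger and all small players together. Against this response no deviating coalition wins more than 1, so the challenger is not in $D$. But now the giant, the challenger and the guards can take all $k$ prizes as singletons. No deviating coalition strictly gains, a contradiction.

Now let the challenger and the small players deviate as $c$ singletons, so that $x(D)=1$. If the set of all guards is a coalition of the response, the deviators take ranks $3,\dots,c+2$ and win $c$ in total. Otherwise only the giant's coalition beats the challenger, who wins $p_2=c$. This is a $\lambda$-MCDT for every $\lambda<c$. ∎

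## 4 Guaranteeing Stability

By Proposition 3.3, a constant-factor guarantee against single coalitions does not by itself give one against collusion. We therefore identify a particular class of outcomes and analyse collusion against them directly.

**Settled outcomes:** The class is defined by a condition on individual players.

**Definition 4.1 (Settled outcome).** An outcome is *proportional* if $x_i=p_jw_i/W_j$ whenever $i\in C_j$. It is *settled* if it is proportional and
$$x_i\ \ge\ \frac{w_i}{W_j+w_i}\,p_j\qquad\text{for all } i\in N\text{ and } j\ge1 .$$

For $j\le m$, call $\rho_j=p_j/W_j$ the *rate* of $C_j$. It is the payoff per unit of weight in that coalition. A proportional outcome is settled exactly when
$$p_j\le\rho_gW_j+x_i\qquad\text{for all } g\le m,\ i\in C_g\text{ and } j\ge1. \tag{1}$$

If a player $i\notin C_j$ moves to $C_j$, the resulting coalition has rank at most $j$. Hence a proportional outcome is settled whenever, under proportional sharing, no player can gain by joining another coalition or standing alone.

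**Lemma 4.2.** *Every game has a settled outcome.*

*Proof.* We use the greedy rule of load balancing [8, 11], adding a reordering step to keep prizes consistent with ranks. Start with $k$ empty sets $C_1,\dots,C_k$ and consider the players in non-increasing order of weight. For each player $i$:

1. add $i$ to a set $C_h$ that maximises $p_h/(W_h+w_i)$;
2. move the enlarged set ahead of all the sets that it now beats.

The non-empty sets thus stay sorted by $\succ$, followed by the empty sets. We claim that, after each step, every placed player $u\in C_g$ satisfies
$$\frac{p_g}{W_g}\ge\frac{p_j}{W_j+w_u}\qquad\text{for all } j\le k .$$

Consider the step that places $i$. Write $W_j$ and $W'_j$ for the weights before and after it, and let $\tau=p_h/(W_h+w_i)$. The enlarged set moves to some position $h'\le h$, and the sets in positions $h',\dots,h-1$ each move back by one. Hence $W'_j\ge W_j$ for all $j$. Players outside positions $h',\dots,h$ keep their rates, so the claim persists for them.

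Now let $u$ be in a position $g\in\{h',\dots,h\}$ after the step. Then $p_g\ge p_h$, $W'_g\le W_h+w_i$ and $w_u\ge w_i$. By the choice of $h$, for every $j\le k$,
$$\frac{p_g}{W'_g}\ \ge\ \tau\ \ge\ \frac{p_j}{W_j+w_i}\ \ge\ \frac{p_j}{W'_j+w_u}.$$
This proves the claim. The final non-empty sets, with proportional payoffs, form a settled outcome. ∎

**Responding to collusion:** Fix a settled outcome $(\pi,\vec x)$ and a deviating partition $\pi_D$ with coalitions $B_1\succ\dots\succ B_s$. For each $t$, choose a *leader* $u_t\in B_t$ minimising $x_u/w_u$ over $u\in B_t$. The *home* of $B_t$ is the index $g_t$ with $u_t\in C_{g_t}$. By the choice of the leader,
$$x(B_t)\ge\rho_{g_t}\,w(B_t). \tag{2}$$

We build a response using *slots* $1,2,\dots$, where slot $j$ is associated with the prize $p_j$. Slot $j$ holds a set $R_j$ of residual players, initially $C_j\setminus D$. All slots are initially *open*. We run rounds $t=s,s-1,\dots,1$, so that the lightest deviating coalition is treated first.

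> **Round $t$.**
>
> 1. Call an open slot $j$ *protected* if $R_j\succ B_t$ or $j\in\{g_1,\dots,g_{t-1}\}$.
> 2. Let $h_t$ be the smallest open slot that is not protected, and close it.
> 3. If $h_t\ne g_t$, move all players of $R_{h_t}$ into $R_{g_t}$.

The response $\sigma$ consists of the non-empty sets $R_j$ after the last round, in both open and closed slots. In Example 2.4, the procedure closes slots 2, 3 and 4 in turn and unites players 4 and 5 in slot 1.

Three facts follow from the construction. First, $h_t$ exists, since a slot $j>m$ is never a home and always holds the empty set. Second, $g_t$ is open at the start of round $t$, since it was protected in all the rounds already run. Third, $w(R_{h_t})\le w(B_t)$ at the start of round $t$.

Let $r_1<\dots<r_s$ be the ranks of $B_1,\dots,B_s$ in $\pi_D\cup\sigma$. We show that the deviators win no more than the prizes of the closed slots, and then that these prizes total at most $2x(D)$.

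**Lemma 4.3.** *At most $r_t-1$ slots are protected in round $t$.*

*Proof.* Form a multigraph whose vertices are the slots open at the start of round $t$. For each $q<t$, add an edge joining $h_q$ and $g_q$, which may be a loop. Both ends are vertices, because they are still open at the start of the later round $q$. This edge represents the coalition $B_q$, which beats $B_t$.

Call a vertex $j$ *heavy* if $R_j\succ B_t$ at the start of round $t$. The players in a heavy slot do not move in round $t$. Afterwards they stay together and move only along edges of the multigraph. So in every component with a heavy vertex, some slot ends up holding a coalition of $\sigma$ that beats $B_t$.

Consider a component with $a$ vertices and $e$ edges. If it has a heavy vertex, it accounts for $e+1$ coalitions that beat $B_t$. By connectivity, $e+1\ge a$, which is at least its number of protected slots. If it has no heavy vertex, each of its protected slots is the home $g_q$ for one of its edges. It then has at most $e$ protected slots and accounts for $e$ coalitions that beat $B_t$.

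Different components account for different coalitions, and exactly $r_t-1$ coalitions beat $B_t$. ∎

**Lemma 4.4.** $v(\pi_D,\sigma)\le\sum_{t=1}^s p_{h_t}$.

*Proof.* The slots $h_1,\dots,h_s$ are distinct. We show that, for every $a\le s$, at least $a$ of them are at most $r_a$. The $a$-th smallest of them then has a prize of at least $p_{r_a}$, and summing over $a$ proves the lemma.

If $h_1,\dots,h_a\le r_a$, there is nothing to prove. Otherwise, let $t\le a$ be the smallest index with $h_t>r_a$. At the start of round $t$, each of the slots $1,\dots,r_a$ is closed or protected. By Lemma 4.3, the number of closed ones is at least
$$r_a-(r_t-1)\ \ge\ a-t+1 .$$
These slots are among $h_{t+1},\dots,h_s$. By the choice of $t$, the $t-1$ slots $h_1,\dots,h_{t-1}$ are also at most $r_a$. This gives $a$ slots in total. ∎

**Lemma 4.5.** $\sum_{t=1}^s p_{h_t}\le2x(D)$.

*Proof.* We assign a *debt* $d_j$ to each open slot, initially $d_j=p_j-x(C_j\cap D)$. The initial total debt is $P-x(D)$. We maintain two invariants for every open slot $j$ at the start of round $t$, where $t=0$ stands for the end of the procedure:
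$$d_j+\sum_{q\le t:\ g_q=j}x_{u_q}\le p_j, \tag{3}$$
$$d_j\le\rho_j\,w(R_j)\qquad\text{if } j\le m. \tag{4}$$
Initially, (3) holds because the leaders with home $j$ are distinct members of $C_j\cap D$. Invariant (4) holds with equality because payoffs are proportional.

Consider round $t$, and abbreviate $B_t,u_t,g_t,h_t$ to $B,u,g,h$. Let $y=w(R_h)$ at the start of the round. Since $y\le w(B)$, inequality (2) gives
$$\max\{x_u,\ \rho_gy\}\le x(B). \tag{5}$$
When slot $h$ closes, we cancel its debt. If $h\ne g$, we also increase $d_g$ by
$$\Delta=\min\{x_u,\ \rho_gy\}.$$
This increase preserves (3), because the term $x_u$ leaves the sum for slot $g$. It preserves (4), because $R_g$ gains weight $y$. No other open slot is affected.

We claim that the total debt falls by at most $x(B)$ in this round. If $h=g$, it falls by $d_h\le\rho_gy\le x(B)$, by (4) and (5). Suppose that $h\ne g$. We first show that
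$$d_h\le\rho_gy+x_u. \tag{6}$$
If $y\ge W_h$, then (3) and (1) give $d_h\le p_h\le\rho_gW_h+x_u\le\rho_gy+x_u$. If $y<W_h$, then $h\le m$, and (4) and (1) give
$$d_h\le\frac{y}{W_h}\,p_h\le\frac{y}{W_h}\,(\rho_gW_h+x_u)\le\rho_gy+x_u .$$
So (6) holds in both cases. The total debt falls by
$$d_h-\Delta\ \le\ \rho_gy+x_u-\min\{x_u,\rho_gy\}\ =\ \max\{x_u,\rho_gy\}\ \le\ x(B),$$
which proves the claim.

Over all rounds the total debt falls by at most $x(D)$, so its final value is at least $P-2x(D)$. By (3), its final value is at most the total prize of the open slots, which is $P-\sum_tp_{h_t}$. The lemma follows. ∎

**Theorem 4.6 (Optimal stability factor).** *Let $\theta\in\{\mathrm{SCD},\mathrm{MCD},\mathrm{wMCD},\mathrm{MCDT}\}$.*

1. *Every settled outcome is $2$-$\theta$-stable. In particular, every $k$-WVG has a $2$-$\theta$-stable outcome.*
2. *For every $k\ge1$ and $1\le\lambda<2$, some $k$-WVG has no $\lambda$-$\theta$-stable outcome.*

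*Proof.* (1) By Lemmas 4.4 and 4.5, every deviating partition from a settled outcome has a response $\sigma$ with $v(\pi_D,\sigma)\le2x(D)$. The outcome is therefore 2-MCDT-stable. Remark 3.2 covers the other concepts, and Lemma 4.2 gives existence.

(2) We pad the standard majority example (see [3]) with small prizes. Take an odd number $n\ge k$ of players of weight 1, and the $k$ prizes $(n,1,\dots,1)$. In any outcome, the set $D$ of the $(n+1)/2$ worst-paid players satisfies
$$x(D)\le\frac{n+1}{2n}\,(n+k-1).$$
As a single coalition, $D$ wins $n$ against every response. For large $n$ this exceeds $\lambda x(D)$, so $\{D\}$ is a $\lambda$-SCD. ∎

The proof of part (2) uses only $x(N)\le P$. Allowing outcomes to make transfers between coalitions would therefore not improve the constant.

The theorem also bounds the subsidy needed for exact stability. Let
$$V(D)=\max_{\pi_D}\ \min_\sigma\ v(\pi_D,\sigma)$$
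be the amount that $D$ can guarantee, with $V(\emptyset)=0$. Note that $V(N)=P$. Doubling the payoffs of a settled outcome gives the following.

**Corollary 4.7.** *In every game there is a non-negative vector $\vec z$ with $z(N)\le2P$ and $z(D)\ge V(D)$ for all $D\subseteq N$.*

**Passive residual players:** Theorem 4.6 lets the residual players regroup. We now consider the *passive response* $\sigma_0$, which consists of the non-empty sets $C_j\setminus D$.

**Proposition 4.8.** *From a settled outcome, every deviating partition satisfies $v(\pi_D,\sigma_0)\le3x(D)$. If $\pi_D=\{D\}$, then $v(\pi_D,\sigma_0)\le2x(D)$. Neither constant can be lowered for settled outcomes.*

*Proof.* Define $B_t$, $u_t$ and $g_t$ as before, and now let $r_t$ be the rank of $B_t$ in $\pi_D\cup\sigma_0$. Exactly $r_t-t$ residual coalitions beat $B_t$. So at least $t$ indices $j\le r_t$ satisfy $B_t\succ C_j\setminus D$. For $t=1,\dots,s$ in turn, choose such an index $j_t$ different from those already chosen.

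Fix $t$, and let $j=j_t$ and $y=w(C_j\setminus D)\le w(B_t)$. Then
$$p_j-x(C_j\cap D)\le\rho_{g_t}y+x_{u_t}.$$
For $j>m$ this is (1). For $j\le m$ it follows on multiplying (1) by $y/W_j\le1$. Using (2), we obtain
$$p_{r_t}\le p_{j_t}\le x(C_{j_t}\cap D)+x(B_t)+x_{u_t}.$$
Each of the three terms on the right sums over $t$ to at most $x(D)$, which gives the first bound.

Now let $s=1$. If $u_1\notin C_j$, then $x(C_j\cap D)+x_{u_1}\le x(D)$. If $u_1\in C_j$, then $p_j-x(C_j\cap D)=\rho_{g_1}y\le x(D)$. Either way, $p_{r_1}\le2x(D)$.

The constant 2 is tight by the game in Theorem 4.6(2). For the constant 3, we extend Example 2.4. Given an integer $a\ge2$, take $a$ players of weight $a$ and $a-1$ players of weight $a-1$. Let $p_1=a^2$ and $p_2=\dots=p_a=2a-1$. Let the heavier players form one coalition and the lighter players stand alone, with proportional payoffs.

Every rate is at least 1, every payoff is at least $a$, and $p_j\le W_j+a$ for all $j$. So (1) holds. If the heavier players split into singletons, they win every prize against $\sigma_0$. Their total rises from $a^2$ to $3a^2-3a+1$, and the ratio tends to 3. ∎

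Table 1 summarises these results.

**Table 1: The smallest factor to which deviators can be held in every game.**

| Residual players | Single coalition | Collusion with transfers |
|---|---|---|
| May regroup | 2 | 2 |
| Passive | 2 | between 2 and 3 |

## 5 Efficiency

An outcome with fewer than $k$ coalitions leaves prizes unclaimed. Settled outcomes lose little in this way when the players greatly outnumber the prizes.

**Proposition 5.1.** *Every settled outcome satisfies $x(N)\ge\frac{n}{n+k-1}P>\frac12P$.*

*Proof.* If $p_j$ is unclaimed, then $W_j=0$, and (1) gives $p_j\le x_i$ for every player $i$. Hence $p_j\le x(N)/n$. At most $k-1$ prizes are unclaimed, so $P\le x(N)\left(1+\frac{k-1}{n}\right)$. The strict inequality follows from $k\le n$. ∎

The grand coalition in the game of Theorem 4.6(2) attains the first bound. Some loss is unavoidable for any outcome with stability factor two.

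**Proposition 5.2.** *For every $\varepsilon>0$, there is a game in which every $2$-SCD-stable outcome satisfies $x(N)\le(\frac23+\varepsilon)P$.*

*Proof.* Take an odd number $n\ge3$ of players of weight 1, and the $n$ prizes $(2n,1,\dots,1)$. Then $P=3n-1$. In a 2-SCD-stable outcome, every set of $(n+1)/2$ players must receive at least $n$.

Let $a$ be the number of players outside $C_1$. Each of them receives at most 1, so $a<(n+1)/2$. Taking these players together with the $(n+1)/2-a$ worst-paid members of $C_1$, we get
$$a+\Big(\frac{n+1}{2}-a\Big)\frac{2n}{n-a}\ \ge\ n .$$
This rearranges to $a^2\le n$. Thus $x(N)\le2n+\sqrt n$, and the result follows for large $n$. ∎

## 6 Computational Complexity

As in [14], we assume that $\succ$ can be evaluated in polynomial time.

**Upper bounds:** Both the outcome and its defence can be found efficiently.

**Theorem 6.1.** *A settled, and hence $2$-MCDT-stable, outcome can be computed in polynomial time. Given a settled outcome and a deviating partition $\pi_D$, a response $\sigma$ with $v(\pi_D,\sigma)\le2x(D)$ can be computed in polynomial time.*

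*Proof.* The construction in Lemma 4.2 sorts the players and then uses $O(k)$ arithmetic operations and evaluations of $\succ$ per player. All the numbers involved have polynomial length. The response procedure has $s\le n$ rounds. It examines only slots $1,\dots,m+s$, because in each round one of the slots $m+1,\dots,m+s$ is open and unprotected. ∎

The players can also reach a settled outcome through individual moves, although we do not claim a polynomial bound on their number.

**Proposition 6.2.** *Start from a proportional outcome with at most $k$ coalitions. While some pair $(i,j)$ violates Definition 4.1, move $i$ to $C_j$, re-rank the coalitions, and share the prizes proportionally. Every such sequence of moves ends at a settled outcome.*

*Proof.* We use the lexicographic potential of [8]. List the loads $W_1/p_1,\dots,W_k/p_k$ in non-increasing order. Moving $i$ from $C_g$ to $C_j$ changes two loads, and both new values are below the old value of $W_g/p_g$. So the list decreases lexicographically.

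Re-ranking consists of swaps of adjacent sets with $W_\ell\le W_{\ell+1}$. If the two weights or the two prizes are equal, a swap leaves the list unchanged. Otherwise both new loads are below $W_{\ell+1}/p_{\ell+1}$, and the list decreases again. There are finitely many partitions, so the process stops. ∎

**Lower bounds:** Whether an outcome is settled can be checked with $O(nk)$ inequalities. For arbitrary outcomes, a routine variant of the reductions in [3, 5] shows that verifying the factor two is intractable.

**Proposition 6.3.** *For each of the four concepts $\theta$, deciding whether a given outcome is $2$-$\theta$-stable is co-NP-hard, even when $k=1$.*

*Proof.* The NP-complete problem Partition [10] asks whether a list of positive integers $a_1,\dots,a_r$ with sum $2S$, where $S$ is an integer, has a sublist with sum $S$. For each $i$, create a player whose weight and payoff are both $a_i$. Add one player with weight $\frac12$ and payoff 0, and one with weight $\frac14$ and payoff 1. The grand coalition shares a single prize of $2S+1$ in this way.

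Half of the total weight is $S+\frac38$, and no set has exactly this weight. A deviation of any of the four kinds must win the prize against the united residual players. So a 2-$\theta$ exists exactly when some $D$ satisfies $w(D)>S+\frac38$ and $2x(D)<2S+1$.

The first inequality forces the integers in $D$ to sum to at least $S$. The second forces them to sum to at most $S$. Conversely, a sublist with sum $S$, together with the player of weight $\frac12$, satisfies both inequalities. ∎

## 7 Related Work

**$k$-prize games:** The model and the four exact deviation concepts are due to Lee et al. [14]. They determine when stable outcomes exist for three players and two prizes, and for uniform prizes. They also show that detecting an SCD, MCD or wMCD is NP-hard. Their results concern exact stability. We know of no earlier approximation guarantee for general $k$-WVGs under any of the four concepts.

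**Approximate cores and the cost of stability:** Multiplicative relaxations of the core are standard; see Faigle and Kern [6]. Elkind et al. [5] study the least core of ordinary weighted voting games. With one prize, the factor two follows immediately from paying the players in proportion to weight, and that case of Theorem 4.6 is not new.

The closest general bounds are those of Bachrach et al. [3]. They show that a total payment of $\sqrt n$ times the grand coalition's value stabilises every superadditive game. They improve the factor to 2 for anonymous superadditive games, with tightness shown by the majority game that we reuse. The function $V$ of Section 4 is superadditive, since disjoint groups can adopt their best partitions simultaneously, but it is generally not anonymous. Their results therefore give the factor $\sqrt n$ for arbitrary weights, with unrestricted transfers. Corollary 4.7 lowers this to 2, and Theorem 4.6 achieves it without transfers between coalitions.

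Anshelevich and Sekar [1] compute approximately stable assignments of agents to projects. There, the value of a project depends only on its own team.

**Proportional sharing and load balancing:** Dividing a coalition's reward in proportion to its members' resources goes back to Gamson [9], and it is the sharing rule in the project games of Bilò et al. [4]. If we read prizes as machine speeds and players as jobs, a settled outcome is a pure Nash equilibrium of load balancing on related machines in which faster machines carry at least as much weight. Fotakis et al. [8] showed that Graham's greedy rule [11] yields a pure Nash equilibrium. Lemma 4.2 and Proposition 6.2 adapt their arguments to the ordering constraint.

Feldman and Tamir [7] also derive approximate group stability from individual stability. They prove that, from a Nash equilibrium on $m$ identical machines, no group can lower every member's cost by a factor greater than $2-\frac{2}{m+1}$. In their setting, deviators share a machine with its occupants and make no transfers. In ours, deviators displace the holders of a prize and pool their gains, which is why the response of Section 4 is needed.

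**Behaviour of the residual players:** Pessimistic deviators underlie the $\alpha$-core of Aumann and Peleg [2]. Passive residual players correspond to the $\delta$-model of Hart and Kurz [12]. Kóczy [13] surveys these and other assumptions for partition function games.

## 8 Conclusions

Against pessimistic deviators, every $k$-WVG is within a factor of two of stability, and this constant is optimal for all four deviation concepts. Collusion can be worth a factor of order $k$ at a badly chosen outcome, yet it adds nothing to the worst-case factor when the outcome is chosen well.

Two gaps remain. With passive residual players, the optimal factor against collusion lies between 2 and 3, and Proposition 4.8 shows that being settled does not by itself give less than 3. The share of the prize money that a 2-MCDT-stable outcome can always claim lies between $\frac12$ and $\frac23$. It would also be interesting to find the optimal stability factor for particular prize vectors, beginning with uniform prizes.
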